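# Model-Free Predictor Selection for Synthetic Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synthetic control estimate depends on which predictors are matched and how they are weighted. We ask how much accuracy is lost by not knowing the best choice. We assume that the treated unit is drawn at random from $n$ units and that outcomes are bounded. The data are otherwise arbitrary. We construct an estimator whose mean squared error is within $O(s\log(Kn)/n)$ of that of the best unbiased synthetic control with $s$ out of $K$ predictors, chosen in hindsight. This rate is optimal when $K/s$ is at least a power of $n$. It also holds for the standard synthetic control when few donors are heavily used. With no condition on how donors are used, we obtain $O(\log n/n)$ for any fixed menu of specifications, and $(s/n)^{2/3}$ up to logarithms over all predictor weights. In contrast, choosing one of two specifications must lose order $n^{-1/2}$ in the worst case, and choosing by placebo error can lose a constant.

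**keywords**: synthetic controls, predictor selection, design-based inference, oracle inequalities, leave-one-out prediction.

## 1 Introduction

The synthetic control method (Abadie and Gardeazabal 2003; Abadie, Diamond and Hainmueller 2010, 2015) imputes the untreated outcome of a treated unit by a convex combination of donor units. The combination matches a list of predictors, each weighted by its importance. The researcher supplies the list, and different lists can lead to different conclusions (Ferman, Pinto and Possebom 2020).

Vives-i-Bastida (2022) proposes to automate this choice by penalizing the predictor weights. The aim is that a researcher with many predictors should do about as well as one who knows which few to use. His selection result assumes a linear factor model, an oracle matching condition, a fixed number of predictors and a growing pre-treatment period. His rate result concerns the fit of the predictors. His application compares methods by their placebo variance, which measures the error in the treatment effect itself.

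In this paper we take that last criterion as the objective. If the treated unit is drawn at random, the mean squared error of an estimator is its average squared error over all possible treated units (Bottmer, Imbens, Spiess and Warnick 2024). This is the assumption that justifies placebo tests. Our benchmark is an oracle that sees every untreated post-treatment outcome and picks the predictors and their weights to minimize this error. We show that a feasible estimator matches the oracle with leading constant one, for every bounded data set and every length of the pre-treatment period. Irrelevant predictors cost only a logarithm.

Tuning synthetic controls on placebo runs is established practice (Dube and Zipperer 2015; Abadie and L'Hour 2021). Lee (2017) shows asymptotic optimality of a leave-one-out choice of the predictor weights, and Abadie and Shang (2026) study the geometry of the predictor weight problem. Chen (2023) and Viviano and Bradic (2023) give regret bounds that average over time and so need long panels. Our bounds average over units.

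The closest mathematical results are on aggregation by exponential weights, which goes back to Vovk (1990). Leung and Barron (2006), Dalalyan and Salmon (2012) and Bellec (2018) aggregate linear estimators at the rate $\log M/n$, where $M$ is the number of candidates. They rely on a model for the noise. Forster and Warmuth (2002), Qian and Xu (2026) and Gao and Qian (2026) prove leave-one-out bounds for arbitrary outcomes, against candidates whose predictions are fixed numbers.

Our problem has both difficulties. There is no noise model, and each candidate is a function of the outcomes. In particular, the treated unit is a donor in the other placebo runs, so its missing outcome affects the score of every specification. The main new step is Lemma 1. It shows that whenever the comparison of two specifications is sensitive to individual outcomes, an explicit correction beats their average loss by enough to pay for that sensitivity. A second step uses the simplex constraint to handle synthetic controls that are not stable at all, such as those that rely on one donor in every run.

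Section 2 defines the estimator and Section 3 states its guarantees. Section 4 gives lower bounds and Section 5 concludes. Proofs are in the appendix.

## 2 Aggregated Synthetic Controls

There are $n=J+1\ge2$ units. Let $y_i$ be the untreated outcome of unit $i$ in a post-treatment period, or its average over several such periods. Unit $i$ has a vector $X_i\in[0,1]^K$ of rescaled pre-treatment predictors, which may include lagged outcomes. One unit $i^*$ is treated, and we observe $y_j$ only for $j\ne i^*$.

A *rule* is a map $h$ from outcome vectors to $\mathbb R^n$ such that $h_i$ does not depend on $y_i$. It may depend on all predictors. It estimates the treatment effect by subtracting $h_{i^*}$ from the observed treated outcome, so its error is $y_{i^*}-h_{i^*}$.

Let $V$ be a nonnegative diagonal matrix with trace one, and let $s(V)$ be its number of nonzero entries. We collect the donor weights for all possible treated units in the matrix
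$$
W(V)=\operatorname*{argmin}_{W\in\mathcal W}\ \sum_{i=1}^n\Big\|X_i-\sum_jW_{ij}X_j\Big\|_V^2+\zeta\|W\|_F^2, \tag{1}
$$
where $\|x\|_V^2=x'Vx$. The parameter $\zeta\in(0,1]$ breaks ties, and one may take $\zeta=n^{-5}$. We consider two choices of $\mathcal W$.

- The *standard* synthetic control uses all nonnegative matrices with zero diagonal and unit row sums. Then (1) separates into the usual problem for each unit.
- The *unbiased* synthetic control also requires unit column sums. Bottmer et al. (2024) introduce this constraint to remove the bias under random assignment.

We call the column sum $\sum_iW_{ij}$ the *load* of donor $j$. The average load is one. Let $N_\kappa(V)$ be the number of donors whose load under $W(V)$ exceeds $\kappa$. It depends only on pre-treatment data.

More generally, a *specification* is a pair $(W,c)$ that predicts $y$ by $Wy+c$. We require that $W$ be nonnegative with zero diagonal and row sums at most one, and that the residual $y-Wy-c$ lie in $[-1,1]^n$ for all $y\in[0,1]^n$. A *library* is a finite list of specifications $(W^m,c^m)$ with prior weights $\pi_m>0$ such that $\sum_m\pi_m\le1$. The loss of specification $m$ is
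$$L_m(y)=\|y-W^my-c^m\|^2.$$

The estimator uses a corrected average $h^{ab}$ of each pair of specifications. This is a rule with values in $[0,1]^n$, given in closed form in Appendix A.1.

> **Algorithm 1: Aggregated Synthetic Control**
>
> **Data:** a library with all loads at most $\kappa\ge1$, the treated unit $i$, and the donor outcomes $y_{-i}$.
>
> 1. Set $\eta=1/(1000\kappa)$.
> 2. Compute $h^{ab}_i$ for every pair $(a,b)$.
> 3. For a trial value $t\in[0,1]$ of the missing outcome, define probabilities $p_m(t)\propto\pi_m\exp\{-\eta L_m(t,y_{-i})\}$.
> 4. Return the solution $\hat y_i$ of $\;t=\sum_{a,b}p_a(t)p_b(t)h^{ab}_i$.

The right side in step 4 is a contraction in $t$, so the solution is unique and can be found by iteration. The running time is polynomial in $n$ and the size of the library.

## 3 Theoretical Results under Random Assignment

**Assumption 1 (Random assignment).** The treated unit is uniform on $\{1,\dots,n\}$. Predictors and potential outcomes are fixed.

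**Assumption 2 (Bounded outcomes).** $y\in[0,1]^n$.

For outcomes in a known interval of length $B$, all remainders below are multiplied by $B^2$. Under Assumption 1, the mean squared error of the estimated treatment effect is
$$\mathrm{MSE}(h)=\frac1n\|y-h(y)\|^2.$$
We write $\mathrm{MSE}(V)$ for the rule $y\mapsto W(V)y$.

For two specifications $a$ and $b$, define
$$
\Gamma_i^{ab}=\max_{y_i\in[0,1]}\Big|\frac{\partial}{\partial y_i}(L_a-L_b)\Big|.
$$
This measures how far the unknown outcome of unit $i$ can move the comparison between them.

**Lemma 1 (Pairwise Correction).** *If $a$ and $b$ have loads at most $\kappa\ge1$, then for every $y\in[0,1]^n$,*
$$
\|y-h^{ab}\|^2+\frac1{(820\kappa)^2}\sum_i(y_i-h_i^{ab})^4(\Gamma^{ab}_i)^2\le\frac{L_a(y)+L_b(y)}2 .
$$

Plain averaging of two specifications gains only in proportion to the squared distance between their predictions. That is not enough here, because two different weight matrices can give nearly the same predictions while their comparison remains sensitive. The correction uses the fact that such agreement is itself informative about the missing outcome.

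**Theorem 1 (Oracle Inequality).** *Under Assumptions 1–2, for any library with loads at most $\kappa\ge1$, Algorithm 1 satisfies*
$$
\mathrm{MSE}(\hat y)\le\min_m\left\{\frac{L_m(y)}n+\frac{1000\,\kappa\log(1/\pi_m)}n\right\}.
$$

We next apply this to all predictor weights at once. Let
$$\Lambda_s=s\log\frac{17Kn^3}{s\zeta},$$
which is $O(s\log(Kn))$ when $\zeta=n^{-5}$. Throughout, $C$ denotes a numerical constant.

**Theorem 2 (Predictor Selection).** *Consider the standard or the unbiased synthetic control under Assumptions 1–2. For every $\kappa\ge1$ there is a rule $\hat y$ such that, for all $y$ and all $V$,*
$$
\mathrm{MSE}(\hat y)\le\mathrm{MSE}(V)+C\kappa\,\frac{\Lambda_{s(V)}+N_\kappa(V)\log n}n .
$$
*In particular, for the unbiased synthetic control the remainder is $C\Lambda_{s(V)}/n$.*

The rule does not need to know the sparsity, and $V$ may be chosen after seeing $y$. If some weighting of $s$ predictors works well, the estimator works almost as well even when $K$ is much larger than $n$. The other predictors may be correlated with the useful ones in any way. Since the bound holds for each data set, it also holds in expectation under any model with bounded outcomes, including a factor model, as long as assignment is random.

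The standard synthetic control can place very large loads on many donors. The next result needs no condition on the loads.

**Theorem 3 (Unrestricted Donor Weights).** *Suppose Assumptions 1–2 hold.*

1. *For any $M$ specifications there is a rule such that, for all $y$,*
$$\mathrm{MSE}(\hat y)\le\min_m\frac{L_m(y)}n+\frac{2000\,M\log M\,\log_2(2n)}n .$$
2. *For the standard synthetic control and any $\varepsilon\in(0,1]$, there is a rule such that, for all $y$ and all $V$,*
$$\mathrm{MSE}(\hat y)\le(1+\varepsilon^2)\,\mathrm{MSE}(V)+\frac{C\Lambda_{s(V)}\log^2n}{\varepsilon n}.$$

Let $\psi=\Lambda_s\log^2n/n$. If $\psi\le1$, the choice $\varepsilon=\psi^{1/3}$ gives excess error $O(\psi^{2/3})$ against every $V$ with $s$ predictors. We do not know whether the exponent $2/3$ can be raised to one without a condition on the loads.

## 4 Limits of Specification Search

The *regret* of a rule is its MSE minus the smallest MSE in a given class.

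**Theorem 4 (Lower Bounds).**

1. *Let $b=\lfloor\log_2(K/s)\rfloor\ge1$, $n\ge s(b+2)+2$ and $\zeta\le n^{-5}$. There are predictors for which every rule has regret at least $sb/(5n)$, for some $y$, against $\{V:s(V)=s,\ N_2(V)=0\}$. This holds for both the standard and the unbiased synthetic control.*
2. *Let $n$ be a multiple of 40. There are two exact-matching synthetic controls, each with one predictor and unit loads, with the following properties. Every rule that uses the donor outcomes to choose one of them has regret at least $1/(20\sqrt n)$ for some $y$. The rule that chooses the smaller placebo error within the donor pool has regret at least $1/30$ for some $y$.*
3. *Let $n\ge4$ be even, and let donor weights sum to one but be of either sign. There are two weight matrices against which every rule has regret at least $1/8-3/n$ for some $y$.*

Take $\zeta=n^{-5}$ and $K/s\ge n^a$ for a fixed $a>0$. In the range of part 1, Theorem 2 then shows that the minimax cost of predictor selection for these classes has exact order
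$$\frac{s\log(K/s)}n.$$

Part 2 shows that the rates in Section 3 cannot be reached by reporting one specification from a menu. It adapts two known phenomena: selection is slower than averaging (Juditsky, Rigollet and Tsybakov 2008), and leave-one-out methods can fail for unstable procedures (Kearns and Ron 1999).

Part 3 shows that Theorem 3 fails when extrapolation is unrestricted. This gives a further reason for the simplex constraint: it guarantees that the best specification can be matched without an outcome model.

## 5 Conclusion

Under random assignment and bounded outcomes, the choice of predictors and predictor weights can be left to the data. For the unbiased synthetic control, and for standard synthetic controls with bounded loads, the cost is the usual rate of sparse regression.

The results have limits. They concern the accuracy of the effect estimate and do not identify a true set of predictors. The aggregated estimator is in general neither unbiased nor linear in the donor outcomes. The constants make the bounds informative only for large donor pools. The library in Theorem 2 grows exponentially with the sparsity and the number of heavily used donors, and the rule in Theorem 3.2 takes time exponential in $n$. The main open question is the optimal rate for large libraries with unrestricted loads.

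## Appendix

In A.1 and A.2 the outcomes may range over any interval $\mathcal I=[0,B]$ with $B\le1$, which replaces $[0,1]$ in all definitions. Residuals of specifications are still required to lie in $[-1,1]$. We write $\operatorname{clip}$ for coordinatewise projection onto $\mathcal I$, which never increases an absolute error. We write $\partial_i$ for the derivative in $y_i$ and $\iota_i$ for the $i$th unit vector.

### A.1 Proof of Lemma 1

Let $r^a$ and $r^b$ be the two residual vectors, and set
$$
r=\frac{r^a+r^b}2,\quad d=\frac{r^a-r^b}2,\quad W=\frac{W^a+W^b}2,\quad D=\frac{W^b-W^a}2,\quad A=I-W .
$$
Then $r$ and $d$ are affine in $y$, with Jacobians $A$ and $D$, and $|r_i|\le1$. Moreover,
$$
\tfrac12(L_a+L_b)=\|r\|^2+\|d\|^2,\qquad L_a-L_b=4\langle r,d\rangle .
$$
Entrywise, $|D|\le W$. The squared operator norm of a matrix is at most the product of its largest absolute row and column sums. Hence $\|W\|,\|D\|\le\sqrt\kappa$ and $\|A\|\le2\sqrt\kappa$. For each specification,
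$$
|\partial_iL_m|\le2(1+\kappa)\le4\kappa,\qquad\text{so}\qquad\Gamma_i:=\Gamma_i^{ab}\le8\kappa. \tag{2}
$$

Let $D_i$ be the $i$th column of $D$, and define
$$
\delta_i=\|D_i\|,\qquad z=D'r,\qquad T_1=\sum_ir_i^4z_i^2,\qquad T_2=\sum_i\delta_i^2r_i^2 .
$$
We have $\partial_i(L_a-L_b)=4(A'd)_i+4z_i$. Since $D_{ii}=0$, the second derivative is $-8\langle W\iota_i,D_i\rangle$. Therefore $\Gamma_i\le4|(A'd)_i|+4|z_i|+8\sqrt\kappa\,\delta_i$. By Cauchy–Schwarz,
$$
\sum_ir_i^4\Gamma_i^2\le96\,T,\qquad T:=4\kappa\|d\|^2+T_1+\kappa T_2. \tag{3}
$$
We build one rule that gains a multiple of $T_2$ and another that gains a multiple of $T_1$.

**Step 1: gaining $T_2$.** Order the units so that $\delta_1\le\dots\le\delta_n$. This order does not depend on $y$. Let $\beta=1/(4\kappa)$ and $v_i=(\iota_i,\beta D_i)\in\mathbb R^{2n}$. Define
$$
q_i=\Big(I+\beta^2\sum_{j<i}D_jD_j'\Big)^{-1}D_i,\qquad\theta_i=\langle q_i,D_i\rangle,
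$$
$$
u_i=v_i-\beta^2\sum_{j<i}\langle D_j,q_i\rangle v_j=\Big(\iota_i-\beta^2\sum_{j<i}\langle D_j,q_i\rangle\iota_j,\ \ \beta q_i\Big).
$$
The second expression shows that $\langle u_i,v_j\rangle=0$ for $j<i$. So the $u_i$ are orthogonal, and $\|u_i\|^2=\langle u_i,v_i\rangle=1+\beta^2\theta_i$. Since $\beta^2\|D\|^2\le1/16$, we have $\frac{16}{17}\delta_i^2\le\theta_i\le\delta_i^2$.

The affine function $\langle u_i,(r,d)\rangle$ has the following coefficient on $y_i$:
$$
\nu_i=1+\beta^2\sum_{j<i}\langle D_j,q_i\rangle W_{ji}+\beta\theta_i .
$$
By the ordering, $|\langle D_j,q_i\rangle|\le\delta_j\delta_i\le\delta_i^2$ for $j<i$. Put $x_i=\beta\delta_i^2\le1/4$. Then
$$
\nu_i\ge1+\Big(\frac{16}{17}-\frac14\Big)x_i\ge1+\frac23x_i,\qquad
\frac{\nu_i^2}{\|u_i\|^2}\ge\frac{(1+2x_i/3)^2}{1+x_i/4}\ge1+x_i .
$$
Let $\tilde r_i=\langle u_i,(r,d)\rangle/\nu_i$. Bessel's inequality gives
$$\sum_i(1+x_i)\tilde r_i^2\le\|r\|^2+\|d\|^2.$$

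Both $r_i$ and $\tilde r_i$ have coefficient one on $y_i$, so
$$h^1=\operatorname{clip}\big(y-(r+\tilde r)/2\big)$$
is a rule. Because $\frac1{1+x}+\frac{1+2x}{1+x}=2$, Cauchy–Schwarz gives
$$
\frac{(r_i+\tilde r_i)^2}2\le(1+x_i)\tilde r_i^2+\frac{1+x_i}{1+2x_i}r_i^2\le(1+x_i)\tilde r_i^2+\Big(1-\frac23x_i\Big)r_i^2 .
$$
Summing over $i$,
$$
\|y-h^1\|^2\le\|r\|^2+\frac12\|d\|^2-\frac{T_2}{12\kappa}. \tag{4}
$$

**Step 2: gaining $T_1$.** Let $\omega_i=r_i^4z_i$. Then $\langle r,D\omega\rangle=T_1$ and $\|D\omega\|^2\le\kappa T_1$. We would like to add a multiple of $D\omega$ to the prediction, but $(D\omega)_j$ depends on $y_j$.

For $i\ne j$, let $\rho_{ij}$ be the minimum of $|r_i|$ over $y_j\in\mathcal I$, and let $z_{ij}$ be $z_i$ evaluated at $y_j=0$. Then
$$\phi_j=\sum_{i\ne j}D_{ji}\,\rho_{ij}^4z_{ij}$$
does not depend on $y_j$. We have $0\le|r_i|-\rho_{ij}\le W_{ij}$ and $|z_i-z_{ij}|\le|(D'A)_{ij}|$, so
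$$
|\omega_i-\rho_{ij}^4z_{ij}|\le4W_{ij}|r_i|^3|z_i|+r_i^4|(D'A)_{ij}| .
$$
Rows of $W$ have Euclidean norm at most one. Cauchy–Schwarz therefore gives $\sum_j|D_{ji}|W_{ij}\le\delta_i$. It also gives $\sum_j|D_{ji}||(D'A)_{ij}|\le\delta_i\|A'D_i\|\le2\sqrt\kappa\,\delta_i^2$. Hence
$$
\|\phi-D\omega\|_1\le4\sqrt{T_1T_2}+2\sqrt\kappa\,T_2 .
$$

Let $\alpha=1/(864\kappa^2)$ and define the rule
$$h^2=\operatorname{clip}(y-r+\alpha\phi).$$
The map $t\mapsto(y_j-\operatorname{clip}t)^2$ is 2-Lipschitz, so
$$
\begin{aligned}
\|y-h^2\|^2&\le\|r-\alpha D\omega\|^2+2\alpha\|\phi-D\omega\|_1\\
&\le\|r\|^2-2\alpha T_1+\alpha^2\kappa T_1+8\alpha\sqrt{T_1T_2}+4\alpha\sqrt\kappa\,T_2\\
&\le\|r\|^2-\alpha T_1+36\alpha\sqrt\kappa\,T_2 .
\end{aligned}\tag{5}
$$
The last line uses $\alpha\kappa\le1/2$ and $8\sqrt{T_1T_2}\le T_1/2+32T_2$.

**Step 3: combining the rules.** Define
$$
h^{ab}=\operatorname{clip}\Big(\tfrac12(y-r)+\tfrac14h^1+\tfrac14h^2\Big).
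$$
Before clipping, its residual is $e=(r+f)/2$, where $f=y-(h^1+h^2)/2$. Note that $|e_i|\le1$. By (4), (5) and convexity,
$$
\|e\|^2+\|e-r\|^2=\frac{\|r\|^2+\|f\|^2}2\le\|r\|^2+\frac{\|d\|^2}8-\frac{T_2}{96\kappa}-\frac{T_1}{3456\kappa^2}.
$$
Consequently,
$$
G:=\frac{L_a+L_b}2-\|e\|^2\ge\|e-r\|^2+\frac T{3456\kappa^2}.
$$
Since $e_i^2\le r_i^2+2|e_i-r_i|$, we have $e_i^4\le2r_i^4+8(e_i-r_i)^2$. By (2) and (3),
$$
\sum_ie_i^4\Gamma_i^2\le192\,T+512\kappa^2\|e-r\|^2\le192\cdot3456\,\kappa^2G\le(820\kappa)^2G .
$$
This is the claimed inequality for $e$. Clipping can only reduce each $|e_i|$. ∎

### A.2 Proof of Theorem 1

We use a standard fact. If $p_m=\pi_me^{-\eta F_m}/Z$ are probabilities and $\sum_m\pi_m\le1$, then Jensen's inequality gives
$$
\sum_mp_mF_m=\frac1\eta\Big(-\log Z+\sum_mp_m\log\frac{\pi_m}{p_m}\Big)\le-\frac{\log Z}\eta\le\min_m\Big\{F_m+\frac{\log(1/\pi_m)}\eta\Big\}. \tag{6}
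$$

Fix $y$ and $i$. Let $\mathbb E_t$ be the expectation over $a$ and $b$ drawn independently from $p(t)$, and write $\mathbb E$ when $t=y_i$. Neither $h_i^{ab}$ nor $\Gamma_i^{ab}$ depends on $t$. Set
$$
u(t)=\mathbb E_th_i^{ab},\qquad\sigma^2=\mathbb E\big(h_i^{ab}-u(y_i)\big)^2,\qquad g^2=\mathbb E(\Gamma_i^{ab})^2 .
$$
Differentiating gives
$$u'(t)=-\eta\operatorname{Cov}_t(h_i^{ab},\ \partial_iL_a+\partial_iL_b).$$
Since $a$ and $b$ are independent and identically distributed,
$$\operatorname{Var}_t(\partial_iL_a+\partial_iL_b)=\mathbb E_t(\partial_iL_a-\partial_iL_b)^2\le\mathbb E_t(\Gamma_i^{ab})^2.$$
By (2), $|\frac{d}{dt}\log p_m(t)|\le8\kappa\eta$. Thus $\mathbb E_t\le e^{0.016}\,\mathbb E$ on nonnegative variables, and
$$
|u'(t)|\le\lambda:=e^{0.016}\eta\sigma g\le0.0041,
$$
because $\sigma\le1/2$ and $g\le8\kappa$. So $u$ is a contraction of $\mathcal I$. Its unique fixed point $\hat y_i$ depends only on $y_{-i}$.

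Write $e=y_i-h_i^{ab}$ and $\bar e=\mathbb Ee=y_i-u(y_i)$. The fixed point equation gives $|y_i-\hat y_i|\le|\bar e|+\lambda|y_i-\hat y_i|$. Hence
$$
(y_i-\hat y_i)^2\le\frac{\bar e^2}{(1-\lambda)^2}\le\bar e^2+2.1\,\eta\sigma\,\bar e^2g .
$$
Let $S^2=\mathbb E[e^4(\Gamma_i^{ab})^2]$. Since $\bar e^2\le e^2+2|e-\bar e|$, Minkowski's inequality and (2) give $\bar e^2g\le S+16\kappa\sigma$. Also $\bar e^2=\mathbb Ee^2-\sigma^2$. Therefore
$$
(y_i-\hat y_i)^2\le\mathbb Ee^2-0.96\,\sigma^2+2.1\,\eta\sigma S\le\mathbb Ee^2+1.15\,\eta^2S^2\le\mathbb Ee^2+\frac{S^2}{(820\kappa)^2}.
$$

At $t=y_i$ the weights are $p_m\propto\pi_me^{-\eta L_m(y)}$, which are the same for every $i$. Summing over $i$ and applying Lemma 1,
$$
\|y-\hat y\|^2\le\mathbb E\,\frac{L_a+L_b}2=\sum_mp_mL_m(y).
$$
The result follows from (6). ∎

### A.3 Proof of Theorem 2

Suppose the diagonals of $V$ and $\tilde V$ are within $\ell_1$ distance $\delta=\zeta/n^3$. Write $W=W(V)$ and $\tilde W=W(\tilde V)$. The two objectives in (1) differ by at most $n\delta$ on $\mathcal W$. By strong convexity, each objective exceeds its minimum by at least $\zeta\|W-\tilde W\|_F^2$ at the other minimizer. Adding these two inequalities gives $\|W-\tilde W\|_F\le1/n$. So corresponding loads differ by at most one, and the losses differ by at most
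$$2\|(W-\tilde W)y\|_1\le2n\|W-\tilde W\|_F\le2.$$

For each $s$ and each set of $s$ predictors, take an $\ell_1$ $\delta$-net of the corresponding simplex with at most $(3/\delta)^s$ points. Give each point prior mass
$$2^{-s}\binom Ks^{-1}(\delta/3)^s\ge e^{-\Lambda_s}.$$
These masses sum to at most one. Thus:

> (N) Every $V$ has a net point $\tilde V$ of mass at least $e^{-\Lambda_{s(V)}}$ whose loss is within 2 of that of $V$ for every $y$, and whose loads are within 1 of those of $V$.

For a net point $\tilde V$, let $H$ be the set of donors with load above $2\kappa$. For each $g\in\{0,1/n,\dots,1\}^H$, form the specification that uses $W(\tilde V)$ but replaces each donor outcome $y_j$, $j\in H$, by the constant $g_j$. Its loads are at most $2\kappa$ and its predictions lie in $[0,1]$. Divide the mass of $\tilde V$ equally among these $(n+1)^{|H|}$ specifications.

Given $y$ and $V$, take $\tilde V$ from (N). Then $|H|\le N_\kappa(V)$. Choosing $g$ within $1/n$ of $y_H$ in each coordinate changes the loss by at most another 2. Theorem 1 with load $2\kappa$ gives
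$$
n\,\mathrm{MSE}(\hat y)\le n\,\mathrm{MSE}(V)+4+2000\kappa\big(\Lambda_{s(V)}+N_\kappa(V)\log(n+1)\big).
$$
For the unbiased synthetic control, take $\kappa=1$ and note that $N_1(V)=0$. ∎

### A.4 Proof of Theorem 3

**Step 1: separating heavily used donors.** Suppose a library uses at most $q$ distinct matrices, with any number of offsets $c$. We claim that some rule satisfies
$$
\|y-h\|^2\le L_m(y)+2000\,q\log_2(2n)\log(1/\pi_m)\quad\text{for all }m\text{ and }y. \tag{7}
$$
For a nonempty set $U$ of units, the $U\times U$ blocks of the $q$ matrices have total weight at most $q|U|$. So fewer than half of the units in $U$ have a combined column sum above $2q$ in these blocks. Put the other units into one class, and repeat on the rest. Starting from all units, this gives at most $\log_2(2n)$ classes. Within each class, every matrix has loads at most $2q$.

Apply Algorithm 1 to each class, absorbing the outcomes outside the class into the offsets. These outcomes are observed whenever the treated unit lies in the class. Summing the bounds of Theorem 1 for the same $m$ proves (7). Taking $q=M$ and $\pi_m=1/M$ proves part 1.

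**Step 2: a criterion that no single outcome can move far.** Fix a synthetic control matrix $W$ with loss $L$. Consider the predictions $W(y-g)$, where each $g_j$ is a multiple of $1/n$ in $[-1,1]$. Use the product prior that gives each of the $2n$ nonzero values of a coordinate probability $1/(2n(n+1))$. If $g$ has $k$ nonzero entries, then
$$\log(1/\pi_g)\le1+k\log(2n(n+1)).$$
After dividing outcomes and offsets by two, these are specifications on $\mathcal I=[0,1/2]$. So (7) with $q=1$ gives a rule $h^W$ such that, for all $g$,
$$
\|y-h^W\|^2\le\|y-W(y-g)\|^2+8000\log_2(2n)\log(1/\pi_g).
$$

Let $u\in[0,1]^n$ differ from $y$ in $k$ coordinates. Obtain $g$ by rounding $y-u$ toward zero. Then $W(y-g)$ is within $1/n$ of $Wu$ in each coordinate, and $\|y-W(y-g)\|^2\le L(u)+3+4k$. Hence, with $\gamma=C\log^2n$,
$$
\|y-h^W\|^2\le F_W(y):=\gamma+\inf_{u\in[0,1]^n}\big\{L(u)+\gamma\,\#\{j:u_j\ne y_j\}\big\}.
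$$
Clearly $F_W\le L+\gamma$, and changing one outcome changes $F_W$ by at most $\gamma$. Lipschitz extensions of this kind, and the stability of exponential weights used next, are familiar from differential privacy (Kasiviswanathan et al. 2013; McSherry and Talwar 2007).

**Step 3: aggregation.** Let $m$ run over the net in (N), with rules $h^m$ and criteria $F_m$ from Step 2. Set $\eta=\varepsilon/(4\gamma)$ and $p_m\propto\pi_me^{-\eta F_m(y)}$. Let $p^{(i)}$ be these weights computed with $y_i$ replaced by zero. Then
$$\hat y_i=\sum_mp^{(i)}_mh_i^m$$
defines a rule, and $|p_m^{(i)}/p_m-1|\le e^{\varepsilon/2}-1\le\varepsilon$.

Let $\bar h_i$ and $\sigma_i^2$ be the mean and variance of $h_i^m$ under $p$. We have
$$|\hat y_i-\bar h_i|=\Big|\sum_m(p_m^{(i)}-p_m)(h_i^m-\bar h_i)\Big|\le\varepsilon\sigma_i.$$
By Cauchy–Schwarz,
$$
(y_i-\hat y_i)^2\le(1+\varepsilon^2)\big((y_i-\bar h_i)^2+\sigma_i^2\big)=(1+\varepsilon^2)\sum_mp_m(y_i-h_i^m)^2 .
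$$
Summing over $i$ and using Step 2, (6) and (N),
$$
\|y-\hat y\|^2\le(1+\varepsilon^2)\Big(n\,\mathrm{MSE}(V)+2+\gamma+\frac{4\gamma\Lambda_{s(V)}}\varepsilon\Big).
$$
This proves part 2. ∎

### A.5 Proof of Theorem 4

**Part 1.** Form $s$ blocks, each with $b$ free units and two anchor units. Anchors have outcome one. The remaining units, of which there are at least two, have outcome zero. For each block and each subset of its free units, include as a predictor the indicator of that subset together with the block's anchors. This uses $s2^b\le K$ predictors. Set any others to zero.

Give the free units independent fair binary outcomes. Every rule then has expected MSE at least $sb/(4n)$.

For any realization, choose from each block the predictor that marks its units with outcome one. Let $V$ put weight $1/s$ on each of these. Their sum equals $y$. Call two units twins if they agree on these $s$ predictors. Every unit has a twin. Averaging over twins gives a doubly stochastic matrix with a perfect match, so the minimum in (1) is at most $\zeta n$.

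By Cauchy–Schwarz, the mismatch of any row of $W(V)$ on the chosen predictors has $\ell_1$ norm at most $s\sqrt{\zeta n}\le1/n$. The same inequality, summed over rows, gives $\mathrm{MSE}(V)\le s^2\zeta\le n^{-3}$.

It remains to bound the loads in the standard case. On the chosen predictors, each unit's vector is zero or a unit vector. So the weight a row puts on non-twins is at most its $\ell_1$ mismatch, and hence at most $1/n$. By uniqueness of the minimizer, each row weights its twins equally. Every load is therefore at most 2.

Since $n\ge5$, the expected regret is at least $sb/(4n)-n^{-3}\ge sb/(5n)$.

**Part 2.** Let $n=20q$ and $g=10q$. Take two binary predictors. The cells $(0,0)$ and $(1,1)$ have $9q$ units each, with outcomes zero and one respectively. The mixed cells $(1,0)$ and $(0,1)$ have $q$ units each, with binary outcomes summing to $P$ and $Q$. Specification $m$ averages the donors that share the treated unit's value of predictor $m$.

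A group of $g$ units with $a$ ones contributes $ga(g-a)/(g-1)^2$ to the loss. Hence
$$
|L_1-L_2|=\frac{2g(g-q)}{(g-1)^2}|P-Q|\ge1.8\,|P-Q| .
$$
Let the mixed outcomes be independent fair coins. Let $\Delta_i$ be the difference between the two expected squared errors at unit $i$, given $y_{-i}$. Any rule that chooses a specification has expected loss at least
$$\tfrac12\mathbb E(L_1+L_2)-\tfrac12\sum_i\mathbb E|\Delta_i|.$$

In the two large cells, $|\Delta_i|\le2q|P-Q|/(g-1)^2$. In cell $(1,0)$, put $P'=P-y_i$. The two predictions are $P'/(g-1)$ and $1-(q-1-P')/(g-1)$, so
$$\mathbb E|\Delta_i|\le\frac{\mathbb E|2P'-(q-1)|}{g-1}\le\frac{\sqrt q}{g-1}.$$
Cell $(0,1)$ is symmetric. Since $g-1\ge9q$, the expected excess loss over $\min(L_1,L_2)$ is at least
$$
\Big(0.9-\frac29\Big)\mathbb E|P-Q|-\frac{\sqrt q}9\ge0.227\sqrt q .
$$
Here we used $\mathbb E|P-Q|\ge\sqrt q/2$. This holds because a sum of $k$ independent signs has mean absolute value at least $\sqrt{k/2}$ (Szarek 1976). Dividing by $n$ gives the first claim.

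For the second claim, take $P=Q=q/2$. Each of the four groups has $a=q/2$ units with the minority outcome, and $L_1=L_2\le1.06\,q$. A unit in a mixed cell is in the minority under exactly one predictor. Removing it leaves a placebo loss in its group proportional to $(a-1)(g-a)$ under that predictor and to $a(g-a-1)$ under the other. The first is smaller, and the untouched groups have equal losses.

So the placebo rule always chooses the predictor under which this unit is in the minority. Its error is then at least $0.95$ on each of the $2q$ mixed units. The regret is at least $(1.8-1.06)/20>1/30$.

**Part 3.** Let $n=2q+2$. Assign signs $\chi_1,\dots,\chi_{2q}$, half of them positive, and fix $y_{n-1}=0$ and $y_n=1$. For $m\in\{0,1\}$, predict unit $i\le2q$ by
$$
\chi_i\Big(m(y_n-y_{n-1})-\sum_{j\le2q,\ j\ne i}\chi_jy_j\Big),
$$
and predict each of the last two units by the other. In every row the weights sum to one.

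Draw $(y_1,\dots,y_{2q})$ uniformly from the binary vectors with $\sum_{j\le 2q}\chi_jy_j\in\{0,1\}$. One of the two matrices always has loss 2. Every such vector has at least $q$ coordinates that can be flipped without leaving the set. Each of these coordinates has conditional variance $1/4$ given the others. So every rule has expected loss at least $q/4$, and its expected regret is at least $(q/4-2)/n\ge1/8-3/n$. ∎
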